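\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sm}{S^{\min}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Characterization of the quantum channels that generate counterexamples to additivity of minimum output $p$-R\'enyi entropy for $p\ge1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entanglement-breaking channel has additive minimum output entropy with every partner channel, and this remains true after tensor powers, preprocessing and postprocessing. We characterize the finite-dimensional channels $\Phi$ that share this property. For the von Neumann entropy, and equally for the Holevo information, it holds if and only if no tensor power of $\Phi$ retains more mutual information with a reference system than a measurement of its input can extract. The new direction turns any excess, however small, into a counterexample to additivity, with a partner that need not be built from $\Phi$. For R\'enyi orders $1<p\le\infty$ we prove the corresponding converse to King's theorem, and at $p=\infty$ only entanglement-breaking channels have the property. As applications, an erasure channel with any positive transmission probability generates counterexamples at $p=1$, and some qubit depolarizing channels have the property at $p=1$ and at no other positive order.
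\end{abstract}

\tableofcontents

\section{Introduction}

For a finite-dimensional quantum channel $\Theta$ and $0<p\le\infty$, let
\[
 S_p^{\min}(\Theta):=\min_\rho S_p(\Theta(\rho)),
\]
where $S_p$ is the R\'enyi entropy and $S_1=S$ is the von Neumann entropy. The additivity problem~\cite{AHW} concerns the identity
\begin{equation}\label{eq:add}
 S_p^{\min}(\Theta\otimes\Psi)=S_p^{\min}(\Theta)+S_p^{\min}(\Psi).
\end{equation}
It fails for $p>1$~\cite{WH,HW}, for $p=1$~\cite{Hastings}, and near $p=0$~\cite{CHLMW}. Leung, Lovitz, Nechita and Wu~\cite{LLNW} showed that it fails at every $p>0$, by feeding the output of a random channel into a fixed antisymmetric channel.

Their construction raises a structural question: which fixed channels can occur inside a counterexample? An entanglement-breaking channel cannot. Shor~\cite{ShorEB} and King~\cite{King} proved that such a channel satisfies \eqref{eq:add} with every partner $\Psi$, for $p=1$ and $p>1$ respectively, and everything built from it is again entanglement breaking. Many other additivity theorems lack this stability. The identity on a qubit is additive with every partner, yet every counterexample can be implemented with enough copies of it.

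To make the question precise, define the class \emph{generated} by a channel $\Phi$ as
\[
 \gen\Phi:=\{\Lambda\circ\Phi^{\otimes m}\circ\Gamma:\ m\ge1,\ \Lambda,\Gamma\text{ channels}\}.
\]
Call $\Phi$ \emph{hereditarily $p$-additive} if \eqref{eq:add} holds for every $\Theta\in\gen\Phi$ and every channel $\Psi$.

For a state $\rho_{AR}$, let $J(A\to R)_\rho$ be the largest mutual information $I(X:R)$ obtainable by measuring $A$ with outcome $X$~\cite{HV}. For $\Phi:A\to B$, put
\begin{equation}\label{eq:Delta}
 \Delta(\Phi):=\sup_{R,\ \rho_{AR}}\Bigl[I(B:R)_{(\Phi\otimes\id)(\rho)}-J(A\to R)_\rho\Bigr]\ge0,
\end{equation}
where $R$ ranges over finite-dimensional systems. For the identity channel the bracket is the quantum discord of $\rho$~\cite{OZ}. We therefore call $\Delta(\Phi)$ the \emph{transmitted discord}. Our main result identifies it as the only source of counterexamples at $p=1$. Below, $\chi$ is the Holevo information.

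\begin{theorem}\label{thm:main}
For every finite-dimensional channel $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ is hereditarily $1$-additive.
\item[(b)] $\chi(\Theta\otimes\Psi)=\chi(\Theta)+\chi(\Psi)$ for every $\Theta\in\gen\Phi$ and every channel $\Psi$.
\item[(c)] $\Delta(\Phi^{\otimes m})=0$ for every $m\ge1$.
\end{enumerate}
\end{theorem}

The implication from (c) to (a) and (b) is essentially Shor's argument. The converse says that this argument is the only one available: a class closed under tensor products, preprocessing and postprocessing is additive with all partners exactly when $\Delta$ vanishes on it. Already the case of a classical $R$ is useful. If some ensemble has more Holevo information after $\Phi$ than accessible information before $\Phi$, then $\Phi$ generates a counterexample.

The inequality underlying King's proof is necessary in the same sense.

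\begin{theorem}\label{thm:renyi}
Let $1<p\le\infty$. A finite-dimensional channel $\Phi$ is hereditarily $p$-additive if and only if
\begin{equation}\label{eq:king}
 S_p\bigl((\Theta\otimes\Psi)(\xi_{AA'})\bigr)\ge S_p\bigl(\Theta(\xi_A)\bigr)+S_p^{\min}(\Psi)
\end{equation}
for all $\Theta\in\gen\Phi$, all channels $\Psi$ and all joint inputs $\xi$. For $p=\infty$, this holds if and only if $\Phi$ is entanglement breaking.
\end{theorem}

The criteria can be evaluated on standard noise. For $d\ge2$ and $\lambda,\eta\in[0,1]$, consider depolarizing noise followed by erasure,
\[
 \mc N_{d,\lambda,\eta}(\rho):=\eta\Bigl(\lambda\rho+(1-\lambda)\Tr(\rho)\frac{I_d}{d}\Bigr)\oplus(1-\eta)\Tr\rho .
\]

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[(i)] The channel $\mc N_{d,\lambda,\eta}$ is not hereditarily $1$-additive if $\eta d\lambda^2>1-\lambda$. It is hereditarily $1$-additive if $\frac{2(d+1)}{d+2}\,\eta d\lambda^2\le1-\lambda$.
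\item[(ii)] None of the following is hereditarily $1$-additive: an erasure or amplitude damping channel with positive transmission probability, a Werner--Holevo channel, or an antisymmetric channel $\mc E_{k,r}$ of~\cite{LLNW} with $1\le r<k$.
\item[(iii)] For $\frac13<\lambda\le\frac{\sqrt{13}-1}{6}$, the qubit depolarizing channel $\mc N_{2,\lambda,1}$ is hereditarily $p$-additive for $p=1$ and for no other $p\in(0,\infty]$.
\end{enumerate}
\end{corollary}

By (i), the threshold for depolarizing noise has order $d^{-1/2}$, far above the entanglement-breaking threshold $1/(d+1)$. By (iii), the von Neumann order is exceptional for this problem, although counterexamples exist at all orders.

These results have four limitations. Condition (c) involves all tensor powers. The partner $\Psi$ in our counterexamples need not belong to $\gen\Phi$. The violations may be very small, and we prove none for the regularized capacity. For $0<p<1$ we obtain only a necessary condition, Proposition~\ref{prop:distill}.

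\subsection{Overview of the proof}

Suppose that a state $\rho_{AR}$ witnesses $\Delta(\Phi)>0$. Write it as $(\id\otimes\Psi_0)(\varphi)$ with $\varphi_{AA'}$ pure. The input $\varphi$ lowers the joint output entropy of $\Phi\otimes\Psi_0$ by $I(B:R)$. Product inputs with the same averages lower it by $J(A\to R)$ on the side of $\Psi_0$, and by a Holevo quantity on the side of $\Phi$. The latter is usually much larger than $I-J$, so we must remove it.

\subsubsection{Planting an entangled state}
For any pure $\varphi$ and any $t\in(0,1)$, we construct two channels with a joint output close to
\[
 t\varphi+(1-t)\varphi_A\otimes\varphi_{A'},
\]
while every individual output has fidelity at least $1-t-o(1)$ with the corresponding marginal of $\varphi$. We apply this to $\varphi$ tensored with a Bell state of large dimension $c$.

\subsubsection{Hiding the one-copy gain of the first channel}
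The first channel measures its half of the Bell state with an isotropic measurement. For small $t$, its one-copy gain is then at most $19t$, whatever $\Phi$ is. The second channel keeps its half. As $c\to\infty$, its best outputs consist of an unchanged background and a component of weight $t$ with small support. Up to terms linear in the input, which can be removed, the entangled input wins by at least $t(I-J-19)-o(1)$.

\subsubsection{Amplifying the discord by erasure}
It remains to make $I-J$ exceed $19$. Tensor powers alone may not do this, because $J$ can be superadditive. We first erase the output of $\Psi_0$ with probability $1-q$. The gap is multiplied by $q$, whereas the transmitted discord of the erased partner is $o(q)$. Shor's argument, applied to the partner, then shows that the gap grows linearly under tensor powers.

\subsection{Comparison with previous work}

One-way classical correlations appear in Winter and Yang's bound on the potential Holevo capacity~\cite{WY}. For a fixed channel, Zhang and Fang~\cite[Prop.~2.1]{ZF} reformulate a strong superadditivity property as an inequality of the form $I\le J+\chi$, where $\chi$ is a constrained Holevo quantity. Theorem~\ref{thm:main} shows that on a class closed under our operations, additivity forces the inequality without the term $\chi$. Fukuda, Nechita and Wolf~\cite{FNW} characterize a stronger property, additivity of the whole output set. Channels with a qubit output~\cite{AF} or a qubit input~\cite{ZW} are now known to satisfy \eqref{eq:add} at $p=1$ with every partner. Hence tensor powers cannot be omitted from the definition of $\gen\Phi$ in Theorem~\ref{thm:main}.

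When $\varphi$ is maximally entangled, our planting construction reduces to the random conjugate pair of~\cite{HW}. Its joint and individual outputs were determined in~\cite{CN,BCN}. We reach general $\varphi$ with an embezzling catalyst~\cite{vDH,LTW}. Hiding correlations by an isotropic measurement is in the spirit of locking~\cite{locking}, and the removal of linear terms is due to Shor~\cite{ShorEq}. The sufficient condition in Corollary~\ref{cor:examples}(i) applies the observable-shadow criterion of Zhu and Wang~\cite{ZhuWang} to the estimator of~\cite{HKP}. We include it to show that condition (c) has examples that preserve entanglement. Our main contribution is the converse direction of the two theorems.

Section~\ref{sec:prelim} collects the standard reductions. Sections~\ref{sec:plant}--\ref{sec:amplify} carry out the three steps above, and Section~\ref{sec:proof} proves the main results. The appendices treat the examples.

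\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the relative entropy, $\pi_c=I_c/c$ for the maximally mixed state, and $\psi_c$ for the Bell state on $\mb C^c\otimes\mb C^c$. The Hilbert--Schmidt adjoint of $\Theta$ is $\Theta^*$. For a Hermitian $H$ and $p>1$, put
\[
 \Sm(\Theta;H):=\min_x\bigl[S(\Theta(x))+\Tr Hx\bigr],\qquad \nu_p(\Theta):=\max_x\|\Theta(x)\|_p ,
\]
where $x$ ranges over states. On a product system, $H+H'$ means $H\otimes I+I\otimes H'$. Tensoring with an identity channel changes neither quantity~\cite{AHW}:
\begin{equation}\label{eq:identity}
 \Sm(\id\otimes\Psi;I\otimes H)=\Sm(\Psi;H),\qquad \nu_p(\id\otimes\Psi)=\nu_p(\Psi).
\end{equation}
Indeed, let a pure input have marginal $\sum_ip_ix_i$ on the input of $\Psi$, with $x_i$ pure. Its output has the nonzero spectrum of $\sum_ip_i\Psi^c(x_i)$, where $\Psi^c$ is a complementary channel, and $\Psi^c(x_i)$ has the nonzero spectrum of $\Psi(x_i)$. Concavity of $S$ and convexity of the norm give \eqref{eq:identity}.

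With $F(\sigma,\beta)=\|\sqrt\sigma\sqrt\beta\|_1^2$, define the compact convex set of states
\[
 \mathscr B_t(\beta):=\{\sigma:F(\sigma,\beta)\ge1-t\}.
\]
For each $\sigma\in\mathscr B_t(\beta)$ there is a state $\sigma'$ such that
\begin{equation}\label{eq:dominate}
 \sigma\le(1+\delta)\beta+(1+\delta^{-1})\,t\,\sigma'\qquad\text{for all }\delta>0 .
\end{equation}
By Uhlmann's theorem, $\sigma$ has a purification $u+v$, where $u$ is a purification of $\beta$ multiplied by a scalar of modulus at most one, and $\|v\|^2\le t$. Now take the partial trace of $(u+v)(u+v)^*\le(1+\delta)uu^*+(1+\delta^{-1})vv^*$.

The next lemma is the argument of~\cite{ShorEB} in our notation.

\begin{lemma}\label{lem:shor}
For all channels $\Theta:A\to B$, $\Psi:A'\to R$ and all Hermitian $H,H'$,
\begin{align*}
 \Sm(\Theta\otimes\Psi;H+H')&\ge\Sm(\Theta;H)+\Sm(\Psi;H')-\Delta(\Theta),\\
 \chi(\Theta\otimes\Psi)&\le\chi(\Theta)+\chi(\Psi)+\Delta(\Theta).
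\end{align*}
\end{lemma}

\begin{proof}
Given $\xi_{AA'}$, take a measurement of $A$ attaining $J(A\to R)$ for $(\id\otimes\Psi)(\xi)$. It induces an ensemble $\{p_x,\xi_x\}$ on $A'$ with average $\xi_{A'}$, and $J=S(R)-\sum_xp_xS(\Psi(\xi_x))$. Since $I(B:R)\le J+\Delta(\Theta)$,
\[
 S\bigl((\Theta\otimes\Psi)(\xi)\bigr)\ge S(\Theta(\xi_A))+\sum_xp_xS(\Psi(\xi_x))-\Delta(\Theta).
\]
Adding the linear terms gives the first claim. For the second, apply this bound to each member of a joint ensemble, and use subadditivity for the entropy of the average output.
\end{proof}

Let $\overline{\gen\Phi}$ consist of the limits of channels in $\gen\Phi$ with fixed input and output spaces. This class is closed under tensor products, preprocessing and postprocessing. By continuity, a strict violation of additivity for $S_p^{\min}$ with $p>0$, or for $\chi$, passes from $\overline{\gen\Phi}$ to $\gen\Phi$.

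Suppose that $\Phi$ is not constant. Repeating two inputs with different outputs transmits a bit with error tending to zero, so $\overline{\gen\Phi}$ contains all noiseless classical channels. It therefore contains every entanglement-breaking channel. It also contains every flagged mixture $(1-q)\Theta\oplus q\Theta'$ of its members, since the encoder can choose a branch and announce the choice.

\begin{lemma}[Removal of linear terms~\cite{ShorEq}]\label{lem:linear}
Let $\Phi$ be nonconstant. Suppose that
\[
 \Sm(\Theta\otimes\Psi;H+H')<\Sm(\Theta;H)+\Sm(\Psi;H')
\]
for some $\Theta\in\overline{\gen\Phi}$, some channel $\Psi$ and some $H,H'$. Then statements (a) and (b) of Theorem~\ref{thm:main} both fail.
\end{lemma}

\begin{proof}
After adding constants, $0\le H,H'\le MI$ for some $M>0$. For a large integer $N$, put $q=M/\log N$ and
\[
 E_N(x)=\frac{\Tr Hx}{M}\,\pi_N\oplus\Tr\bigl[(I-H/M)x\bigr],\qquad \Theta_N=(1-q)\Theta\oplus qE_N\in\overline{\gen\Phi}.
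\]
Define $E_N'$ and $\Psi_N$ from $H'$ and $\Psi$ in the same way. Uniformly in $\xi$, we have $qS((E_N\otimes\Psi)(\xi))\to\Tr H\xi_A$, the symmetric limit for $\Theta\otimes E_N'$, and $q^2S((E_N\otimes E_N')(\xi))\to0$. The entropy of the flags also tends to zero. Hence $S_1^{\min}(\Theta_N\otimes\Psi_N)\to\Sm(\Theta\otimes\Psi;H+H')$, and likewise for the individual channels. Thus (a) fails.

Now give each of $\Theta_N,\Psi_N$ an additional classical input that selects a Weyl unitary on its output. The first channel remains in $\overline{\gen\Phi}$. Each Holevo information becomes the logarithm of the output dimension minus the former minimum output entropy, and the same holds for the product channel. Thus (b) fails.
\end{proof}

Finally, we fix the isotropic measurement. For integers $r,c\ge2$ there is a finite family of unit vectors $(v_x)_{x\in X}$ in $C=\mb C^c$ whose uniform average of $|v_x\rangle\langle v_x|^{\otimes r}$ equals the Haar average~\cite{SZ}. Define the measurement \emph{of order $r$} by
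\[
 \mc M_c(\sigma)=\frac c{|X|}\sum_{x}\langle v_x|\sigma|v_x\rangle\,|x\rangle\langle x| .
\]
Then $\mc M_c(\pi_c)=\pi_X$ is uniform, and $(\mc M_c\otimes\id)(\psi_c)$ has the nonzero spectrum of $\pi_X$. For any state $\sigma$, the Haar average of $(c\langle v|\sigma|v\rangle)^r$ is at most $r!$. Consequently, for every channel $\Theta_0$ and every joint input $\sigma$,
\begin{equation}\label{eq:design}
 \|(\mc M_c\otimes\Theta_0)(\sigma)\|_p\le\|\mc M_c(\sigma_C)\|_p\le(r!)^{1/r}\|\pi_X\|_p\qquad(1\le p\le r).
\end{equation}

\section{Output states of random channels with a planted entangled state}\label{sec:plant}

We use strong asymptotic freeness in the following form, which is a case of~\cite[Thm.~1.4]{CM}. Fix $k$ and $t\in(0,1)$, and let $P_n$ be a Haar-random projection of rank $k\lfloor tn\rfloor$ on $\mb C^k\otimes\mb C^n$. Let $P$ be a projection of trace $t$, free from $\mb M_k$ in their reduced tracial free product. Almost surely, the normalized trace and the norm of every polynomial in $P_n$ and $\mb M_k\otimes I_n$ converge to those of the same polynomial in $P$ and $\mb M_k$. Norm convergence extends to matrix coefficients of any fixed size, because an injective $*$-homomorphism into an ultraproduct is completely isometric.

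\begin{theorem}[Planting]\label{thm:plant}
Let $\varphi$ be a pure state on $AA'$ and $t\in(0,1)$. There are channels $\Gamma_n$ into $A$, channels $\Gamma_n'$ into $A'$, and joint inputs $\xi_n$ such that
\begin{equation}\label{eq:plant}
 (\Gamma_n\otimes\Gamma_n')(\xi_n)\longrightarrow t\varphi+(1-t)\varphi_A\otimes\varphi_{A'} .
\end{equation}
Moreover, every limit point of a sequence $\Gamma_n(x_n)$ of output states lies in $\mathscr B_t(\varphi_A)$, and every limit point of a sequence $\Gamma_n'(x_n)$ lies in $\mathscr B_t(\varphi_{A'})$.
\end{theorem}

\begin{proof}
The assertion about limit points is equivalent to $\liminf_n\min_xF(\Gamma_n(x),\varphi_A)\ge1-t$, and similarly for $\Gamma_n'$. By uniform continuity of $F$ and a diagonal argument, we may assume that the Schmidt weights are rational, and we may allow an arbitrarily small error in \eqref{eq:plant}. After restricting to the local supports, write
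\[
 |\varphi\rangle=\sum_{i=1}^a\sqrt{k_i/k}\,|ii\rangle,\qquad k=\sum_ik_i,
\]
with positive integers $k_i$.

\medskip\noindent\textbf{Step 1: a catalyst.}
Put $K=\bigoplus_i\mb C^{k_i}$ and $Z_\nu=\bigotimes_i(\mb C^{k_i})^{\otimes\nu_i}$. Fix a large $N$, and let $Z$ and $Z^+$ be the direct sums of the $Z_\nu$ over $\{0,\dots,N-1\}^a$ and $\{0,\dots,N\}^a$, respectively. Reordering tensor factors defines a real isometry $U:K\otimes Z\to A\otimes Z^+$ that maps $\mb C^{k_i}\otimes Z_\nu$ onto $|i\rangle\otimes Z_{\nu+e_i}$. Put $T(x)=\Tr_{Z^+}UxU^*$.

The operator $T^*(|i\rangle\langle i|)$ is the projection onto $\mb C^{k_i}\otimes Z$. For $i\ne j$, the operator $T^*(|i\rangle\langle j|)$ occupies an off-diagonal block of $K$. Hence
\begin{equation}\label{eq:constant}
 T(\pi_k\otimes y)=\varphi_A\qquad\text{for every state $y$ on }Z.
\end{equation}
Let $\zeta$ be the uniform superposition of the Bell vectors in the summands $Z_\nu\otimes Z_\nu$ of $Z\otimes Z$. Then $U\otimes U$ maps $|\psi_k\rangle|\zeta\rangle$ to $\sum_i\sqrt{k_i/k}\,|ii\rangle|\zeta_i\rangle$, where $\zeta_i$ is the same superposition over the box shifted by $e_i$. Since $\langle\zeta_i|\zeta_j\rangle=(1-1/N)^2$ for $i\ne j$, the state $(T\otimes T)(\psi_k\otimes\zeta)$ tends to $\varphi$ as $N\to\infty$. By \eqref{eq:constant}, we also have $(T\otimes T)(\pi_k\otimes\pi_k\otimes\zeta)=\varphi_A\otimes\varphi_{A'}$.

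\medskip\noindent\textbf{Step 2: the joint output.}
Fix a realization of $(P_n)$ for which strong convergence holds. Let $V_n$ be an isometry from $\mb C^{d_n}$ onto the range of $P_n$, where $d_n=k\lfloor tn\rfloor$. Put $\mc G_n(x)=\Tr_{\mb C^n}V_nxV_n^*$, and let $\overline{\mc G}_n$ be its complex conjugate. Writing $\tr$ for normalized traces, we have, for $Y,Y'\in\mb M_k$,
\[
 \Tr\bigl[(\mc G_n\otimes\overline{\mc G}_n)(\psi_{d_n})\,(Y\otimes Y'^{T})\bigr]
 \longrightarrow\frac1t\tr(PYPY')=t\tr(YY')+(1-t)\tr Y\tr Y' .
\]
Thus $(\mc G_n\otimes\overline{\mc G}_n)(\psi_{d_n})\to t\psi_k+(1-t)\pi_k\otimes\pi_k$. Define
\[
 \Gamma_n=T\circ(\mc G_n\otimes\id_Z),\qquad\Gamma_n'=\overline\Gamma_n,\qquad\xi_n=\psi_{d_n}\otimes\zeta .
\]
Step~1 gives \eqref{eq:plant} up to an error that vanishes as $N\to\infty$.

\medskip\noindent\textbf{Step 3: the individual outputs.}
Let $W\ge0$ act on $A$, and put $Y=T^*(W)$. Strong convergence gives
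\begin{equation}\label{eq:support}
 \max_x\Tr W\Gamma_n(x)\longrightarrow\|(P\otimes I_Z)Y(P\otimes I_Z)\| .
\end{equation}
Represent the free product on the GNS space $\mc H$ of its trace. Let $\mc H_0$ be the closed span of the vacuum and the alternating centered words whose leftmost letter lies in $\mb M_k$. The operator $\widehat P=(P-t)/\sqrt{t(1-t)}$ maps $\mc H_0$ isometrically onto $\mc H_0^\perp$, and $P\widehat P$ is a multiple of $P$. Therefore every unit vector in the range of $P\otimes I_Z$ has the form
\[
 v=\sqrt t\,u+\sqrt{1-t}\,\widehat Pu,\qquad u\in\mc H_0\otimes Z,\quad\|u\|=1 .
\]
Traceless elements of $\mb M_k$ map $\mc H_0^\perp$ into $\mc H_0$. The state that $\widehat Pu$ induces on $KZ$ is thus of the form $\pi_k\otimes y$. Since $|\langle v,\widehat Pu\rangle|^2=1-t$, the state $\sigma_v$ induced by $v$ has fidelity at least $1-t$ with $\pi_k\otimes y$. By \eqref{eq:constant} and monotonicity of fidelity, $T(\sigma_v)\in\mathscr B_t(\varphi_A)$.

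It follows that the limit in \eqref{eq:support} is at most $\max\{\Tr W\sigma:\sigma\in\mathscr B_t(\varphi_A)\}$. Convex separation places all limit points of the outputs in $\mathscr B_t(\varphi_A)$. Complex conjugation gives the claim for $\Gamma_n'$.
\end{proof}

\section{One-copy and two-copy entropies}\label{sec:entropy}

We first bound the one-copy gain on the side where $C$ is measured. The leading constant does not depend on the channel or on $c$.

\begin{lemma}\label{lem:locked}
Let $\tau=\Theta_0(\rho)$ have smallest eigenvalue $\mu>0$, and suppose that all outputs of $\Theta_0$ commute with $\tau$. Let $\mc M_c$ have order $2$. For every $\sigma\in\mathscr B_t(\pi_c\otimes\rho)$,
\[
 D\bigl((\mc M_c\otimes\Theta_0)(\sigma)\,\big\|\,\pi_X\otimes\tau\bigr)\le18t+\frac{18t^2}{\mu}.
\]
\end{lemma}

\begin{proof}
The states $\alpha=(\mc M_c\otimes\Theta_0)(\sigma)$ and $\gamma=\pi_X\otimes\tau$ commute. Write their joint eigenvalues as $u_j\gamma_j$ and $\gamma_j$. Considering $u\le4$ and $u>4$ separately gives
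\[
 u\log u-u+1\le(u-1)^2\le9(\sqrt u-1)^2+\tfrac94(u-2)_+^2 .
\]
By monotonicity of fidelity, $\sum_j\gamma_j(\sqrt{u_j}-1)^2=2-2\sqrt{F(\alpha,\gamma)}\le2t$. By \eqref{eq:dominate} with $\delta=1$, we have $\alpha-2\gamma\le2t(\mc M_c\otimes\Theta_0)(\sigma')$. Monotonicity of eigenvalues and \eqref{eq:design} then give
\[
 \sum_j\gamma_j(u_j-2)_+^2\le\frac{|X|}{\mu}\Tr(\alpha-2\gamma)_+^2\le\frac{|X|}\mu\cdot4t^2\cdot\frac2{|X|}=\frac{8t^2}{\mu}.
\]
Combining the two bounds proves the lemma.
\end{proof}

On the side where $C$ is kept, we need the entropy up to an error $o(1)$.

\begin{lemma}\label{lem:partner}
Fix $t\in(0,1)$, a channel $\Psi_0:A'\to R$, a state $\rho'$ on $A'$, and $H$ with $\Sm(\Psi_0;H)\ge0$. Put $e=S(\Psi_0(\rho'))+\Tr H\rho'$. As $c\to\infty$, uniformly over $\sigma\in\mathscr B_t(\pi_c\otimes\rho')$,
\[
 f(\sigma):=S\bigl((\id_C\otimes\Psi_0)(\sigma)\bigr)+\Tr H\sigma_{A'}\ \ge\ h(t)+(1-t)(\log c+e)-o(1).
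\]
\end{lemma}

\begin{proof}
Put $L=\log c$ and $\beta=\pi_c\otimes\rho'$. By \eqref{eq:identity}, $f\ge0$ on all states. The function $g(\sigma)=f(\sigma)-S(\sigma_C)$ is the conditional entropy $S(R|C)$ plus a linear term. It is bounded and uniformly continuous in trace norm, with bounds independent of $c$, by the Alicki--Fannes inequality~\cite{AlickiFannes}.

\medskip\noindent\textbf{Step 1: splitting the spectrum.}
Let $Q$ be the spectral projection of $\sigma_C$ for eigenvalues above $L^4/c$, so that $\operatorname{rank}Q\le c/L^4$. Letting $Q$ act on $C$, write
\[
 Q\sigma Q=w\sigma_1,\qquad Q^\perp\sigma Q^\perp=(1-w)\sigma_0,
\]
with states $\sigma_0,\sigma_1$; terms of weight zero are omitted. Put $F_0=F(\sigma_0,\beta)$. Pinching by $Q$ fixes $\beta$, and $F(\sigma_1,\beta)\le\Tr Q\beta\le L^{-4}$. Hence $\sqrt{1-t}\le L^{-2}+\sqrt{(1-w)F_0}$. For large $c$, this gives $1-w\ge(1-t)/2$ and
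\begin{equation}\label{eq:v}
 0\le(1-w)(1-F_0)\le v:=t-w+2L^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2: the entropy of the background.}
There is an absolute constant $c_0$ with $u\log u-u+1\le c_0(1+\log_+u)(\sqrt u-1)^2$ for all $u\ge0$, as one sees by comparing the two sides at $0$, $1$ and $\infty$. The eigenvalues $u_j$ of $c\,\sigma_{0,C}$ are at most $2L^4/(1-t)$, and $c^{-1}\sum_j(\sqrt{u_j}-1)^2\le2(1-F_0)$. Thus $L-S(\sigma_{0,C})=O((1-F_0)\log L)$. By \eqref{eq:v}, for large $c$,
\begin{equation}\label{eq:background}
 (1-w)S(\sigma_{0,C})\ge(1-w)L-O(v\log L)\ge(1-t)L+\frac{vL}2-\frac2L .
\end{equation}
Since $Q$ commutes with $\sigma_C$,
\begin{equation}\label{eq:split}
 S(\sigma_C)=h(w)+wS(\sigma_{1,C})+(1-w)S(\sigma_{0,C}).
\end{equation}
If $v\ge L^{-1/2}$, then $f(\sigma)\ge(1-t)L+\sqrt L/2-O(1)$, which proves the claim.

\medskip\noindent\textbf{Step 3: the remaining case.}
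Suppose that $v<L^{-1/2}$. Then \eqref{eq:v} gives $w=t+o(1)$ and $\|\sigma_0-\beta\|_1=o(1)$. Let $\Pi$ project onto the orthogonal complement of the kernel of $Q\sigma Q^\perp$. Its rank is at most $c\dim A'/L^4$, and $\|\beta\|_\infty\le1/c$. The Cauchy--Schwarz inequality gives
\[
 \|Q\sigma Q^\perp\|_1^2\le\|\sigma^{1/2}Q^\perp\Pi\|_2^2\le\Tr\Pi\sigma_0\le\frac{\dim A'}{L^4}+\|\sigma_0-\beta\|_1=o(1).
\]
The function $g$ is affine on mixtures of states with orthogonal supports on $C$, and $g(\beta)=e$. Therefore $g(\sigma)=wg(\sigma_1)+(1-t)e+o(1)$. Adding \eqref{eq:split} and using \eqref{eq:background}, we obtain
\[
 f(\sigma)\ge h(t)+wf(\sigma_1)+(1-t)(L+e)-o(1).
\]
Since $f(\sigma_1)\ge0$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:violation}
Let $\Theta_0,\Psi_0$ be channels and $\varphi_{AA'}$ a pure joint input. Suppose that $\tau=\Theta_0(\varphi_A)$ is invertible and commutes with all outputs of $\Theta_0$. Put $\omega=(\Theta_0\otimes\Psi_0)(\varphi)$, and suppose that some $H$ satisfies
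\begin{equation}\label{eq:gap}
 \Sm(\Psi_0;H)\ge0,\qquad S(\omega)-S(\tau)+\Tr H\varphi_{A'}\le-20 .
\end{equation}
Then there are a channel of the form $\Theta=(\mc M_c\otimes\Theta_0)\circ\Gamma$, a channel $\Psi$, and Hermitian $G,G'$ such that
\[
 \Sm(\Theta\otimes\Psi;G+G')<\Sm(\Theta;G)+\Sm(\Psi;G').
\]
\end{proposition}

\begin{proof}
Put $t=\mu/18$, where $\mu$ is the smallest eigenvalue of $\tau$. Apply Theorem~\ref{thm:plant} to $\psi_c\otimes\varphi$, take $\mc M_c$ of order $2$, and set
\begin{align*}
 \Theta_n&=(\mc M_c\otimes\Theta_0)\circ\Gamma_n,& G_n&=\Theta_n^*\bigl(\log(\pi_X\otimes\tau)\bigr),\\
 \Psi_n&=(\id_C\otimes\Psi_0)\circ\Gamma_n',& G_n'&=\Gamma_n'^*(I\otimes H).
\end{align*}
Then $S(\Theta_n(x))+\Tr G_nx=-D(\Theta_n(x)\|\pi_X\otimes\tau)$. Lemmas~\ref{lem:locked} and~\ref{lem:partner}, with $\rho=\varphi_A$ and $\rho'=\varphi_{A'}$, give
\begin{equation}\label{eq:single}
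 \liminf_n\bigl[\Sm(\Theta_n;G_n)+\Sm(\Psi_n;G_n')\bigr]\ge h(t)+(1-t)(\log c+e)-19t-\varepsilon_c,
\end{equation}
where $\varepsilon_c\to0$ as $c\to\infty$.

The joint output on $\xi_n$ converges to
\[
 t\,(\mc M_c\otimes\id)(\psi_c)\otimes\omega+(1-t)\,\pi_X\otimes\pi_c\otimes\tau\otimes\Psi_0(\varphi_{A'}).
\]
The entropy of this mixture is at most
\[
 h(t)+\log|X|+tS(\omega)+(1-t)\bigl[\log c+S(\tau)+S(\Psi_0(\varphi_{A'}))\bigr].
\]
The two linear terms converge to $-\log|X|-S(\tau)$ and $\Tr H\varphi_{A'}$. By \eqref{eq:gap},
\begin{equation}\label{eq:joint}
 \limsup_n\Sm(\Theta_n\otimes\Psi_n;G_n+G_n')\le h(t)+(1-t)(\log c+e)-20t .
\end{equation}
Choose $c$ with $\varepsilon_c<t$, and then choose $n$ large. Comparing \eqref{eq:single} with \eqref{eq:joint} proves the claim.
\end{proof}

\section{Amplification by erasure}\label{sec:amplify}

\begin{lemma}\label{lem:erasure}
Fix a channel $\Psi$ with input $A'$, and put $\Psi_q=q\Psi\oplus(1-q)\Tr$. Then $\Delta(\Psi_q)=o(q)$ as $q\to0$.
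\end{lemma}

\begin{proof}
Let $\varrho$ be a state on $A'E$. The mutual information between the output of $\Psi_q$ and $E$ is at most $qI(A':E)\le2q\log\dim A'$. Hence $\varrho$ can contribute positively to \eqref{eq:Delta} only if $J(A'\to E)_\varrho\le2q\log\dim A'$.

Fix an informationally complete measurement $\mc I$ of $A'$. For such a state $\varrho$, Pinsker's inequality gives
\[
 \|(\mc I\otimes\id)(\varrho-\varrho_{A'}\otimes\varrho_E)\|_1=O(\sqrt q).
\]
The map $\mc I$ has a linear left inverse, whose diamond norm is finite. Thus $\|\varrho-\varrho_{A'}\otimes\varrho_E\|_1=O(\sqrt q)$, with a constant independent of $E$. The Alicki--Fannes inequality for $S(A'|E)$ gives $I(A':E)=o(1)$, uniformly in $E$ and $\varrho$. The contribution of $\varrho$ is therefore at most $qI(A':E)=o(q)$.
\end{proof}

\begin{proposition}\label{prop:amplify}
If $\Delta(\Phi)>0$, then the hypotheses of Proposition~\ref{prop:violation} can be met with $\Theta_0\in\gen\Phi$.
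\end{proposition}

\begin{proof}
Choose $\rho_{AR}$ with $g:=I(B:R)-J(A\to R)>0$. Let $\phi_{AA'}$ purify $\rho_A$, with $\phi_{A'}$ invertible. By uniqueness of purifications up to isometry, $\rho=(\id\otimes\Psi)(\phi)$ for a channel $\Psi:A'\to R$. After a postprocessing that fixes all states on the support of $\tau_1=\Phi(\phi_A)$, we may assume that $\tau_1$ is invertible.

\medskip\noindent\textbf{Step 1: a supporting linear term.}
Let $\widehat S(x)$ be the minimum of $\sum_ip_iS(\Psi(x_i))$ over ensembles with average $x$. Measurements of $A$ induce exactly the ensembles with average $\phi_{A'}$~\cite{HJW}, so $J(A\to R)=S(R)-\widehat S(\phi_{A'})$. The convex function $\widehat S$ has a supporting affine functional at the relative interior point $\phi_{A'}$. Write it as $x\mapsto-\Tr H_1x$. Then
\[
 \Sm(\Psi;H_1)\ge0,\qquad S\bigl((\Phi\otimes\Psi)(\phi)\bigr)-S(\tau_1)+\Tr H_1\phi_{A'}=-g .
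\]

\medskip\noindent\textbf{Step 2: erasure and tensor powers.}
Put $H_q=qH_1-h(q)I$. Replacing $(\Psi,H_1)$ by $(\Psi_q,H_q)$ multiplies both displayed quantities by $q$. By Lemma~\ref{lem:erasure}, we can fix $q$ such that $g':=qg-\Delta(\Psi_q)>0$. Define
\[
 \varphi=\phi^{\otimes m},\qquad\Psi_0=\Psi_q^{\otimes m},\qquad H=\sum_{j=1}^mH_q^{(j)}+m\Delta(\Psi_q)I,
\]
where $H_q^{(j)}$ acts on the $j$th factor. Repeated use of Lemma~\ref{lem:shor} gives $\Sm(\Psi_0;H)\ge0$. With $\tau=\tau_1^{\otimes m}$,
\[
 S\bigl((\Phi^{\otimes m}\otimes\Psi_0)(\varphi)\bigr)-S(\tau)+\Tr H\phi_{A'}^{\otimes m}=-mg' .
\]

\medskip\noindent\textbf{Step 3: pinching.}
Let $\Theta_0$ be $\Phi^{\otimes m}$ followed by pinching onto the eigenspaces of $\tau$. This pinching fixes $\tau$, and it is an average of at most $(m+1)^{\dim B}$ unitary conjugations. It therefore raises the joint entropy by at most $\dim B\log(m+1)$. Thus \eqref{eq:gap} holds for large $m$.
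\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{The von Neumann entropy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A measurement performed after $\Gamma$ is also a measurement of the input of $\Gamma$. Together with data processing for $\Lambda$, this gives $\Delta(\Lambda\circ\Phi^{\otimes m}\circ\Gamma)\le\Delta(\Phi^{\otimes m})$. Hence (c) implies (a) and (b), by Lemma~\ref{lem:shor}.

Conversely, suppose that $\Delta(\Phi^{\otimes m})>0$ for some $m$. Then $\Phi$ is not constant. Apply Proposition~\ref{prop:amplify} to $\Phi^{\otimes m}$, and then apply Proposition~\ref{prop:violation}. The resulting channel $(\mc M_c\otimes\Theta_0)\circ\Gamma$ lies in $\overline{\gen\Phi}$, because $\mc M_c$ is entanglement breaking. By Lemma~\ref{lem:linear}, both (a) and (b) fail.
\end{proof}

\subsection{R\'enyi orders above one}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
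Inequality \eqref{eq:king} implies \eqref{eq:add} on minimizing over $\xi$.

\medskip\noindent\textbf{Step 1: necessity of \eqref{eq:king}.}
Suppose that \eqref{eq:king} fails for $\Theta_0\in\gen\Phi$, a channel $\Psi_0$ and an input $\varphi$. We may take $\varphi$ pure, by giving $\Psi_0$ a purifying system to discard. With $\omega=(\Theta_0\otimes\Psi_0)(\varphi)$ and $\tau=\Theta_0(\varphi_A)$, the failure reads
\begin{equation}\label{eq:kingfails}
 \|\omega\|_p>\|\tau\|_p\,\nu_p(\Psi_0).
\end{equation}
In particular, $\Theta_0$ and $\Phi$ are not constant.

For finite $p$, take $\mc M_c$ of order $\lceil p\rceil$. For $p=\infty$, use instead the entanglement-breaking channel $\mc M_c(\sigma)=(\sigma+\Tr(\sigma)I)/(c+1)$. Put $\kappa=\|\mc M_c(\pi_c)\|_p$. In both cases there is a constant $C_p$, independent of $c$, such that
\[
 \|(\mc M_c\otimes\Theta_0)(\sigma)\|_p\le C_p\kappa\ \text{ for all states }\sigma,\qquad\|(\mc M_c\otimes\id)(\psi_c)\|_p=\kappa .
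\]
For finite $p$ this was shown in Section~\ref{sec:prelim}. For $p=\infty$, we have $\kappa=1/c$, the first norm is at most $2/(c+1)$, and the second equals $(1+1/c)/(c+1)$.

Apply Theorem~\ref{thm:plant} to $\psi_c\otimes\varphi$, and define $\Theta_n\in\overline{\gen\Phi}$ and $\Psi_n$ as in the proof of Proposition~\ref{prop:violation}. Using \eqref{eq:dominate} once with $\delta$ and once with $\delta^{-1}$, and then \eqref{eq:plant}, we obtain
\begin{align*}
 \limsup_n\nu_p(\Theta_n)&\le\kappa\bigl[(1+\delta)\|\tau\|_p+(1+\delta^{-1})tC_p\bigr],\\
 \limsup_n\nu_p(\Psi_n)&\le(1+\delta)\,t\,\nu_p(\Psi_0)+(1+\delta^{-1})\,c^{1/p-1},\\
 \liminf_n\nu_p(\Theta_n\otimes\Psi_n)&\ge t\kappa\|\omega\|_p .
\end{align*}
The second line also uses \eqref{eq:identity}. Choose $\delta$ small, then $t$ small, then $c$ large, and finally $n$ large. By \eqref{eq:kingfails}, $\nu_p(\Theta_n\otimes\Psi_n)>\nu_p(\Theta_n)\nu_p(\Psi_n)$, so \eqref{eq:add} fails.

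\medskip\noindent\textbf{Step 2: the order $p=\infty$.}
If $\Phi$ is entanglement breaking, so is every member of $\gen\Phi$, and \eqref{eq:add} follows from~\cite{King} on letting $p\to\infty$.

Otherwise, put $a=\dim A$. The state $\varrho_{BA'}=(\Phi\otimes\id)(\psi_a)$ is entangled. As before, we may assume that $\tau_1=\Phi(\pi_a)$ is invertible. By convex separation there is $W\ge0$ with
\[
 \Tr\varrho W>w_*:=\max_{\|u\|=\|v\|=1}\langle u\otimes v|W|u\otimes v\rangle>0 .
\]
For small $\varepsilon>0$, the maps
\[
 \Lambda_1(y)=\varepsilon\,\tau_1^{-1/2}y\,\tau_1^{-1/2},\qquad\Psi_1(x)=\varepsilon\bigl(\Tr_{A'}[W(I\otimes x)]\bigr)^T
\]
are completely positive and trace nonincreasing. Complete them to channels $\Lambda$ and $\Psi_0$ by sending the missing trace to $\pi_N$ in an orthogonal summand. Put $\Theta_0=\Lambda\circ\Phi$. For large $N$, we have $\|\Theta_0(\pi_a)\|_\infty=\varepsilon$ and $\nu_\infty(\Psi_0)=\varepsilon w_*$. Testing on the unit vector $(\tau_1^{1/2}\otimes I)\sum_i|ii\rangle$ gives
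\[
 \|(\Theta_0\otimes\Psi_0)(\psi_a)\|_\infty\ge\varepsilon^2\Tr\varrho W>\varepsilon^2w_* .
\]
This is \eqref{eq:kingfails}, so Step~1 applies.
\end{proof}

\subsection{Standard noise models}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Apply Proposition~\ref{prop:test} to two standard basis vectors $a,a'$. For $\mc N_{d,\lambda,\eta}$, the left side of \eqref{eq:test} equals $\eta d\lambda^2/(1-\lambda+\lambda\delta)$. Letting $\delta\to0$ shows that $\Delta>0$ when $\eta d\lambda^2>1-\lambda$. Theorem~\ref{thm:main} and Proposition~\ref{prop:shadow} now give (i). The case $\lambda=1$ covers erasure channels.

For the other channels in (ii), $X=\Phi(|a'\rangle\langle a|)$ is nonzero, and its range lies in an eigenspace of $\sigma_\delta$ with eigenvalue proportional to $\delta$. Hence \eqref{eq:test} fails for small $\delta$. For amplitude damping, take $a$ to be the ground state; the range is spanned by $a'$. For the Werner--Holevo channel $Y\mapsto(\Tr(Y)I-Y^T)/(d-1)$, it is spanned by $a$. The map $\mc E_{k,r}$ is a multiple of the compression of $Y\otimes I^{\otimes(r-1)}$ to the antisymmetric subspace. There the range is spanned by the Slater vectors that contain $a'$ but not $a$.

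For $d=2$ and $\eta=1$, the sufficient condition in (i) is $3\lambda^2\le1-\lambda$, that is, $\lambda\le(\sqrt{13}-1)/6$. For $\lambda>1/3$ the Choi state has Bell fidelity above $1/2$, so it is distillable~\cite{BBPSSW}. Proposition~\ref{prop:distill} and Theorem~\ref{thm:renyi} exclude all other orders. This proves (iii).
\end{proof}

\appendices

\section{A test for transmitted discord}

\begin{proposition}\label{prop:test}
Suppose that $\Delta(\Phi)=0$. Let $a,a'$ be orthonormal input vectors and $\delta\in(0,1)$. Put $X=\Phi(|a'\rangle\langle a|)$ and $\sigma_\delta=\Phi(\rho)$, where $\rho=(1-\delta)|a\rangle\langle a|+\delta I/\dim A$. Then, with the inverse taken on the support,
\begin{equation}\label{eq:test}
 \Tr X^*\sigma_\delta^{-1}X\le\frac1{1-\delta}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\rho$ is invertible, all outputs are supported on the support of $\sigma_\delta$. Work in an eigenbasis of this support, with eigenvalues $s_i>0$. Let $r=\operatorname{diag}(r_0,r_1)$ be an invertible qubit state on $R$. For small $\varepsilon$, the operator
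\[
 \rho\otimes r+\varepsilon\bigl(|a'\rangle\langle a|\otimes|0\rangle\langle1|+|a\rangle\langle a'|\otimes|1\rangle\langle0|\bigr)
\]
is a state with marginals $\rho$ and $r$. Put $\ell(x,y)=(\log x-\log y)/(x-y)$, extended by continuity. The second-order expansion of relative entropy gives
\[
 I(B:R)=\varepsilon^2\sum_{i,j}|X_{ij}|^2\ell(s_ir_0,s_jr_1)+O(\varepsilon^3).
\]
For a measurement $(M_x)$ of $A$, put $p_x=\Tr M_x\rho$ and $z_x=\langle a|M_x|a'\rangle/p_x$. Since $|z_x|\le\dim A/\delta$, the mutual information between the outcome and $R$ is
\[
 \varepsilon^2\ell(r_0,r_1)\sum_xp_x|z_x|^2+O(\varepsilon^3),
\]
uniformly over measurements. The Cauchy--Schwarz inequality and $p_x\ge(1-\delta)\langle a|M_x|a\rangle$ give $\sum_xp_x|z_x|^2\le1/(1-\delta)$. Hence $\Delta(\Phi)=0$ forces
\[
 \sum_{i,j}|X_{ij}|^2\,\frac{\ell(s_ir_0,s_jr_1)}{\ell(r_0,r_1)}\le\frac1{1-\delta}.
\]
As $r_1\to0$, the ratio tends to $1/s_i$, which proves \eqref{eq:test}.
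\end{proof}

\section{Channels that transmit no discord}

\begin{proposition}\label{prop:shadow}
Put $\kappa=(d+1)/(d+2)$ and $\mc N=\mc N_{d,\lambda,\eta}$. If $2\kappa\eta d\lambda^2\le1-\lambda$, then $\Delta(\mc N^{\otimes m})=0$ for all $m$.
\end{proposition}

\begin{proof}
Let $\mc M=\mc M_d$ have order $3$. Tensor factors $\id_R$ and $I_d$ are suppressed.

\medskip\noindent\textbf{Step 1: an estimator.}
Let $Y$ be an operator on $(\mb C^d\oplus\mb C)\otimes R$. Write its diagonal blocks as $z+Y_0$ and $z'$, where $z,z'$ act on $R$ and $\Tr_{\mb C^d}Y_0=0$. Put $b=\eta z+(1-\eta)z'$ and
\[
 f(Y)=\sum_x|x\rangle\langle x|\otimes\bigl(b+\eta\lambda(d+1)\langle v_x|Y_0|v_x\rangle\bigr).
\]
The map $f$ is linear and unital, and it preserves adjoints. We claim that
\begin{equation}\label{eq:schwarz}
 \mc M^*\bigl(f(Y)^*f(Y)\bigr)\le\mc N^*(Y^*Y).
\end{equation}
Write $Y_0=\sum_{i,j}|i\rangle\langle j|\otimes y_{ij}$, and put $T=\Tr_{\mb C^d}Y_0^*Y_0$ and $T'=\sum_{i,j,l}|i\rangle\langle j|\otimes y_{jl}^*y_{il}$. The second and third Haar moments give
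\[
 \mc M^*\bigl(f(Y)^*f(Y)\bigr)=b^*b+\eta\lambda(b^*Y_0+Y_0^*b)+\eta^2\lambda^2\kappa\,(Y_0^*Y_0+T+T').
\]
We have $T'\le T$, because $\sum_{i,j,l}\langle y_{jl}u_i,y_{il}u_j\rangle\le\sum_{i,j,l}\|y_{jl}u_i\|^2$ for any vectors $u_i$ in $R$. Dropping the positive contribution of the off-diagonal blocks of $Y$ gives
\[
 \mc N^*(Y^*Y)\ge\eta\Bigl[z^*z+\lambda(z^*Y_0+Y_0^*z)+\lambda Y_0^*Y_0+\frac{1-\lambda}dT\Bigr]+(1-\eta)z'^*z' .
\]
With $V=z-z'+\lambda Y_0$, the right side of \eqref{eq:schwarz} minus the left side is therefore at least
\[
 \eta(1-\eta)V^*V+\eta\bigl(\lambda-(1-\eta+\eta\kappa)\lambda^2\bigr)Y_0^*Y_0+\eta\Bigl(\frac{1-\lambda}d-2\eta\kappa\lambda^2\Bigr)T\ \ge\ 0 .
\]

\medskip\noindent\textbf{Step 2: relative entropy.}
Inequalities of the form \eqref{eq:schwarz} imply domination in relative entropy~\cite{ZhuWang}. A short proof uses Kosaki's formula~\cite{Kosaki}, which for finite-dimensional states reads
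\[
 D(\rho\|\sigma)=\int_0^\infty\Bigl[\frac1{1+s}-\inf_Y\Bigl(\Tr\rho(I-Y)^*(I-Y)+\frac1s\Tr\sigma YY^*\Bigr)\Bigr]\frac{ds}s .
\]
Apply \eqref{eq:schwarz} to $I-Y$ and to $Y^*$. The infimum for the outputs of $\mc M\otimes\id_R$ is then at most the infimum for the outputs of $\mc N\otimes\id_R$. Hence replacing $\mc N$ by $\mc M$ cannot decrease relative entropy, for any reference system.

As in~\cite{HRS}, replace the $m$ factors one at a time in the relative entropy between the outputs of $\rho_{A^mR}$ and $\rho_{A^m}\otimes\rho_R$. This gives $I(B^m:R)\le I(X^m:R)\le J(A^m\to R)$.
\end{proof}

\section{Postselection at R\'enyi orders other than one}

\begin{proposition}\label{prop:distill}
If the Choi state of $\Phi$ is distillable, then $\Phi$ is not hereditarily $p$-additive for any $p\in(0,1)\cup(1,\infty)$.
\end{proposition}

\begin{proof}
By the main theorem of~\cite{LLNW}, there are finite-dimensional channels $\Theta_1,\Psi$ that violate \eqref{eq:add} at the order $p$. Extend $S_p^{\min}$ to completely positive maps by the formula $\min_x(1-p)^{-1}\log\Tr\Theta(x)^p$. By continuity, the violation persists for every completely positive $\Theta_2$ close enough to $\Theta_1$.

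In a distillation protocol, some product Kraus operator attains at least the average Bell fidelity. By the Choi correspondence, there are therefore $m$ and contractions $K_1,K_2$ such that $x\mapsto K_2\Phi^{\otimes m}(K_1xK_1^*)K_2^*$ is a positive multiple of a map as close as we wish to the identity on the input of $\Theta_1$. Let the encoder apply the filter $K_1$ and announce whether it succeeded. Let the decoder apply the filter $K_2$ and then $\Theta_1$. This shows that $\overline{\gen\Phi}$ contains a channel
\[
 x\longmapsto\gamma\Theta_2(x)\oplus\bigl(\Tr x-\gamma\Tr\Theta_2(x)\bigr),\qquad\gamma>0,
\]
where the pair $\Theta_2,\Psi$ violates \eqref{eq:add}.

If $p>1$, tensor the second summand with $\pi_N$. The trace of the $p$th power of the output becomes $\gamma^p\Tr\Theta_2(x)^p+O(N^{1-p})$. If $p<1$, tensor the first summand with $\pi_N$. That trace becomes $N^{1-p}\gamma^p\Tr\Theta_2(x)^p+O(1)$. These expansions are uniform in the input, and they also hold after tensoring with $\Psi$. The prefactors cancel in the additivity gap, which therefore converges to the gap of $\Theta_2,\Psi$ as $N\to\infty$.
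\end{proof}

\end{document}
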